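# Minimax Optimality of the ℓ₁-norm Regularized Split Feasibility Problem for Gaussian Measurements and Uniform Noise on Any Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract** The ℓ₁-norm regularized *split feasibility problem* (SFP) seeks a sparse point of a convex set $\mathcal C$ whose image under a matrix $A$ lies in a convex set $\mathcal Q$. Algorithms for it are available, but the accuracy of its solutions has been studied mainly for special sets $\mathcal Q$, such as balls and cubes. We treat sets of arbitrary shape, assuming that $A$ is an $m\times n$ standard Gaussian matrix and that the noise is uniform on a known convex body $K$. For $m\le n/2$, we prove that the solutions attain the minimax error over every $\ell_q$ ball, $0<q\le1$, whose nonnegative part lies in $\mathcal C$, up to a factor depending only on $q$. No logarithmic factor is lost, $K$ needs no symmetry, smoothness or product structure, and the regularization parameter can be chosen from $K$ and $n$ alone. The proof also shows that maximum likelihood over an ℓ₁ ball of radius $R$ is minimax optimal up to an absolute constant, at accuracies of at least $R/\sqrt n$, for every upper semicontinuous noise density with convex superlevel sets. The main tool is an inequality for a Gaussian vector conditioned on a convex body.

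## 1 Introduction

The *split feasibility problem* (SFP) of Censor and Elfving [6] describes inverse problems in which the unknown and its measurements are both confined to convex sets. Given closed convex sets $\mathcal C\subset\mathbb R^n$ and $\mathcal Q\subset\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, it asks for a point $z$ with

$$z\in\mathcal C\quad\text{and}\quad Az\in\mathcal Q. \tag{1.1}$$

The CQ algorithm [5] finds such a point by projections onto the two sets. When a sparse point is wanted, one solves

$$\min\{\|z\|_1 \mid z\in\mathcal C,\ Az\in\mathcal Q\} \tag{1.2}$$

or, with a parameter $\sigma>0$, its penalized version

$$\min_{z\in\mathcal C}\ \tfrac12\|Az-P_{\mathcal Q}(Az)\|^2+\sigma\|z\|_1 . \tag{1.3}$$

He, Ling and Xu [16] gave a splitting algorithm for (1.3) with closed-form subproblems. They supported the model by numerical evidence and left the automatic choice of $\sigma$ for future work. Both points lead to the same question: how close are the solutions to the unknown signal, and could any other method come closer?

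We study this question in the model

$$b=Ax+\xi,\qquad \mathcal Q=b-K. \tag{1.4}$$

Here $x\in\mathcal C$ is the signal, $A$ has independent $N(0,1)$ entries, $K\subset\mathbb R^m$ is a known convex body, and $\xi$ is uniform on $K$ and independent of $A$. The solutions of (1.1) are then exactly the signals compatible with the data.

Answers are known for particular kinds of noise. Without noise, the best worst-case error over an $\ell_q$ ball is given by its Gelfand width, determined in [13, 18] for $q=1$ and in [12] for $q<1$. For white Gaussian noise, the minimax rates over $\ell_q$ balls were found in [11] for direct observations and in [22] for regression. Noise that is uniform on a cube arises in dithered quantization. There a version of (1.2) was analyzed in [19], and errors of order $m^{-1/3}$ on ℓ₁ balls, up to logarithms, were obtained by other methods in [9, 17]. The latter bounds are uniform in the signal and allow sub-Gaussian matrices. See also [23] for regression with independent uniform errors, and [8] for near-optimal lower bounds in the one-bit model. To our knowledge, neither the minimax error nor an optimal method was known for a general body $K$.

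The main purpose of this paper is to find both. The body enters through one family of numbers,

$$\bar\rho_k(K)=\mathbb E_\xi\,\sup\big\{r\ge0 \mid \mathbb E_g\,\operatorname{dist}(\xi+rg,K)^2\le kr^2\big\},$$

where $g$ is a standard Gaussian vector. Informally, $\bar\rho_k(K)$ is the size a random perturbation must have before $K$ resists it in $k$ directions. For $0<q\le1$ and $R>0$, put $k_s=100\,s\log(en/s)$ and

$$r_*=\min\Big\{R,\ \min_{1\le s\le n}\big(\bar\rho_{k_s}(K)+R\,s^{1/2-1/q}\big)\Big\}. \tag{1.5}$$

Suppose that $m\le n/2$ and that $\mathcal C$ contains the nonnegative part of the ball $\{\|x\|_q\le R\}$. We prove that the minimax root mean square error over the points of $\mathcal C$ in this ball equals $r_*$ up to a factor depending only on $q$. This error is attained by (1.2), and by (1.3) for every $\sigma\le\bar\rho_{k_1}(K)$. Neither problem uses $q$ or $R$.

The upper bound applies Gordon's inequality [14] in the manner of [7, 20]. The difficulty lies in the lower bound. Distinct translates of a uniform distribution have infinite Kullback–Leibler divergence, and if $K$ is thin enough in a single direction, any fixed finite set of signals can be told apart. The usual Fano argument on a finite packing is therefore unavailable.

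We instead superpose a packing at infinitely many scales, an idea used with finitely many scales by Do Ba et al. [10]. We estimate the posterior by a first moment calculation in the spirit of the planting trick [1]. The new ingredient that makes this work for every $K$ is Lemma 3.2. It bounds the mean and the loss of variance of a Gaussian vector conditioned on a convex body by the expected SFP residual of an unconditioned one.

Section 2 collects notation and known inequalities. Section 3 proves the upper and lower bounds and combines them. Section 4 evaluates (1.5) in two examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $d(y,M)$ for the distance from $y$ to $M$, and $P_M$ for the projection onto a closed convex set $M$. A *convex body* is a compact convex set with nonempty interior. The letters $g,g'$ denote independent standard Gaussian vectors, and $\gamma$ is the standard Gaussian measure on $\mathbb R^m$. An *estimator* is a measurable function of $(A,b)$. It may depend on $\mathcal C$, $q$, $R$ and the noise law. Solutions of optimization problems are selected measurably and otherwise arbitrarily. For integers $1\le s\le n$ we set

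$$\Lambda_s=\log(en/s),\qquad k_s=100\,s\Lambda_s,\qquad \alpha=1/q-1/2 .$$

Note that $k_s$ increases with $s$.

**Definition 2.1** For a convex body $L\subset\mathbb R^m$ containing $0$ and for $r,k>0$, let

$$N_L(r)=\mathbb E\,d(g,L/r)^2,\qquad \rho_k(L)=\sup\{t\ge0\mid \mathbb E\,d(tg,L)^2\le kt^2\}\in[0,\infty].$$

Thus $\bar\rho_k(K)=\mathbb E\,\rho_k(K-\xi)$. Since $L/r$ shrinks as $r$ grows, the continuous function $N_L$ is nondecreasing. Hence, for $0<r<\infty$,

$$r\le\rho_k(L)\iff N_L(r)\le k. \tag{2.1}$$

We use the following known facts.

**(F1)** (See [4].) For locally Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(g)\le\mathbb E\|\nabla\varphi(g)\|^2$. If $\varphi$ is 1-Lipschitz, each of the events $\pm(\varphi(g)-\mathbb E\varphi(g))>t$ has probability at most $e^{-t^2/2}$. If $\gamma(\Omega)\ge1/2$, then $\mathbb P(d(g,\Omega)>t)\le e^{-t^2/2}$.

**(F2)** (Prékopa [21].) For a convex body $M$, the function $y\mapsto-\log\gamma(M-y)$ is convex.

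**(F3)** (Hargé [15].) If $z$ has the law of $g$ conditioned on a convex body and $\varphi$ is convex, then $\mathbb E\varphi(z-\mathbb Ez)\le\mathbb E\varphi(g)$.

**(F4)** (Gordon [14].) Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any numbers $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$.

**(F5)** (Berwald [3].) If $\varphi\ge0$ is concave on a convex body $K$ and $\xi$ is uniform on $K$, then $\mathbb E\varphi(\xi)^2\le2(\mathbb E\varphi(\xi))^2$.

**(F6)** (See [12].) For integers $1\le s'<n$, there are at least $(n/(4s'))^{s'/2}$ subsets of $\{1,\dots,n\}$ of size $s'$ whose pairwise intersections have fewer than $s'/2$ elements.

**Lemma 2.1** *Let $\xi$ be uniform on a convex body $K\subset\mathbb R^m$, and let $Y=\rho_k(K-\xi)$. If $k\ge m$, then $Y=\infty$. If $k<m$, then $Y$ is bounded and $\mathbb EY^2\le2\bar\rho_k(K)^2$. In both cases $\mathbb P(Y\ge\bar\rho_k(K)/2)\ge1/8$.*

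*Proof* The first claim follows from $d(tg,K-\xi)\le t\|g\|$. Let $k<m$. The function $(\xi,t)\mapsto(\mathbb E_g\,d(\xi+tg,K)^2)^{1/2}-t\sqrt k$ is convex on $K\times[0,\infty)$, vanishes at $t=0$, and is at least $t(\sqrt m-\sqrt k)-\operatorname{diam}K$. Hence $Y$ is a bounded nonnegative concave function of $\xi$. Now apply (F5) and the Paley–Zygmund inequality. □

**Lemma 2.2** *Let $M\subset\mathbb R^m$ be a convex body and $T$ a nonempty compact subset of the unit sphere of $\mathbb R^n$. With probability at least $1-e^{-t^2/2}$,*

$$\min_{h\in T}d(Ah,M)\ge\mathbb E\,d(g,M)-\mathbb E\max_{h\in T}\langle g',h\rangle-t .$$

*Proof* We have $d(y,M)=\max_{\|v\|\le1}(\langle v,y\rangle-c_v)$ with $c_v=\max_{w\in M}\langle v,w\rangle$. Let $g_0$ be an independent $N(0,1)$ variable, and put

$$X_{hv}=\langle v,Ah\rangle+g_0,\qquad Y_{hv}=\langle g,v\rangle+\langle g',h\rangle .$$

Then $\mathbb EX_{hv}X_{h'v'}-\mathbb EY_{hv}Y_{h'v'}=(1-\langle h,h'\rangle)(1-\langle v,v'\rangle)$, which is nonnegative and vanishes for $h=h'$. Apply (F4) on finite nets, take expectations and refine the nets. This gives

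$$\mathbb E\min_{h\in T}d(Ah,M)\ge\mathbb E\,d(g,M)-\mathbb E\max_{h\in T}\langle g',h\rangle .$$

The minimum is 1-Lipschitz in $A$ for the Frobenius norm, so (F1) completes the proof. □

## 3 Error Bounds and Optimality Analysis

In the model (1.4) we write $L=K-\xi$. This convex body contains $0$, is independent of $A$, and satisfies

$$d(Az,\mathcal Q)=d(A(x-z),L),\qquad z\in\mathbb R^n. \tag{3.1}$$

### 3.1 Upper Bound

**Lemma 3.1** *Let $L\ni0$ be a fixed convex body and let $\rho_{k_s}(L)<r<\infty$. With probability at least $1-e^{-s\Lambda_s}$,*

$$d(Ah,L)>r\sqrt s\quad\text{whenever}\quad\|h\|=r,\ \ \|h\|_1\le4r\sqrt s .$$

*Proof* Put $\kappa=\sqrt{s\Lambda_s}\ge1$, $\theta=\sqrt{2\Lambda_s}$ and $T=\{h\mid\|h\|=1,\ \|h\|_1\le4\sqrt s\}$. For $h\in T$,

$$\langle g',h\rangle\le\Big(\sum_i(|g_i'|-\theta)_+^2\Big)^{1/2}+4\theta\sqrt s .$$

Since $\mathbb E(|g'_1|-\theta)_+^2\le e^{-\theta^2/2}=s/(en)$, we get $\mathbb E\max_T\langle g',h\rangle\le\sqrt{s/e}+4\sqrt2\,\kappa\le6.3\kappa$. By (2.1), $N_L(r)>100\kappa^2$, so (F1) gives $\mathbb E\,d(g,L/r)\ge10\kappa-1\ge9\kappa$. Lemma 2.2 with $t=\sqrt2\,\kappa$ now yields

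$$\min_{h\in T}d(Ah,L/r)\ge(9-6.3-\sqrt2)\kappa>\sqrt s$$

with the stated probability. Multiply by $r$. □

Let $e_s(x)$ be the ℓ₁ norm of $x$ after its $s$ entries of largest magnitude are removed.

**Theorem 3.1** *In the model (1.4), fix $x\in\mathcal C$, $1\le s\le n$ and $\sigma\ge0$. Given $\xi$, the following holds with probability at least $1-e^{-s\Lambda_s}$. Every solution $\hat x$ of (1.2), and every solution $\hat x$ of (1.3) with a parameter at most $\sigma$, satisfies*

$$\|\hat x-x\|\le\max\Big\{\rho_{k_s}(L),\ \frac{e_s(x)}{\sqrt s},\ \frac{8\sigma}{\sqrt s}\Big\}. \tag{3.2}$$

*Moreover, $\|\hat x-x\|\le2\|x\|_1$ always holds.*

*Proof* Since $x\in\mathcal C$ and $Ax\in\mathcal Q$, comparing objective values shows that all these solutions lie in the convex set

$$\mathcal S=\big\{z\mid\|z\|_1\le\|x\|_1,\ \ d(Az,\mathcal Q)^2\le2\sigma(\|x\|_1-\|z\|_1)\big\},$$

which contains $x$. This proves the last assertion.

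We may assume that the right-hand side of (3.2) is finite. Let $r$ exceed it, and suppose that $\mathcal S$ has a point at distance at least $r$ from $x$. By convexity, $\mathcal S$ contains a point $x-h$ with $\|h\|=r$. Let $I$ index the $s$ largest entries of $x$. From $\|x-h\|_1\le\|x\|_1$ we get $\|h_{I^c}\|_1\le\|h_I\|_1+2e_s(x)$. Together with (3.1), this gives

$$\|h\|_1\le2r\sqrt s+2e_s(x)\le4r\sqrt s,\qquad d(Ah,L)^2\le2\sigma\|h\|_1\le8\sigma r\sqrt s\le sr^2 .$$

By Lemma 3.1, such an $h$ exists with probability at most $e^{-s\Lambda_s}$. Now let $r$ decrease to the right-hand side of (3.2). □

### 3.2 Gaussian Vectors Conditioned on a Convex Body

The upper bound is expressed through distances to $L$, whereas likelihoods are expressed through Gaussian measures of dilates and translates of $L$. The measure of $L$ can be arbitrarily small while the distances stay bounded, as a thin slab shows. The next lemma shows that the distances nevertheless control the logarithmic *derivatives* of the measure.

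**Lemma 3.2** *Let $M\subset\mathbb R^m$ be a convex body, and let $z$ have the law of $g$ conditioned on $M$. Put $\mu=\mathbb Ez$ and $\Delta=m-\mathbb E\|z-\mu\|^2$. Then*

$$\Delta+\tfrac12\|\mu\|^2\le\mathbb E\,d(\sqrt8\,g,M)^2 . \tag{3.3}$$

*Proof* Let $F=\frac12d(\cdot,M)^2$. This function is convex, $\nabla F=I-P_M$, and $\|\nabla F\|^2=2F$. For $y\in\mathbb R^m$, write $w=2(y-\mu)$ and define

$$U(y)=\mathbb E\,\nabla F(w+g),\qquad V(y)=y-\mathbb E\,P_M(w+g)=2\mu-y+U(y).$$

Both fields are smooth, and $U$ is monotone. Since $\mathbb E\,P_M(w+g)\in M$, we have $\langle V(y),\nu\rangle\ge0$ for every $y\in\partial M$ and every outer normal $\nu$ at $y$. The divergence theorem for the field $V(y)e^{-\|y\|^2/2}$ on $M$ therefore gives

$$0\le\mathbb E[\operatorname{div}V(z)-\langle z,V(z)\rangle]=-m+\mathbb E\|z\|^2-2\|\mu\|^2+\mathbb E[\operatorname{div}U(z)-\langle z,U(z)\rangle].$$

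As $\mathbb E\|z\|^2=m-\Delta+\|\mu\|^2$, this reads

$$\Delta+\|\mu\|^2\le\mathbb E[\operatorname{div}U(z)-\langle z,U(z)\rangle]. \tag{3.4}$$

By monotonicity, $\mathbb E\langle z-\mu,U(z)\rangle=\mathbb E\langle z-\mu,U(z)-U(\mu)\rangle\ge0$. Hence

$$-\mathbb E\langle z,U(z)\rangle\le-\mathbb E\langle\mu,U(z)\rangle\le\tfrac12\|\mu\|^2+\tfrac12\mathbb E\|U(z)\|^2. \tag{3.5}$$

Gaussian integration by parts and the convexity of $F$ give

$$\operatorname{div}U(y)=2\,\mathbb E\langle g,\nabla F(w+g)\rangle\le2\,\mathbb E[F(w+2g)-F(w+g)].$$

Jensen's inequality gives $\frac12\|U(y)\|^2\le\mathbb EF(w+g)$. Adding these two bounds and using $F\ge0$, we obtain

$$\operatorname{div}U(y)+\tfrac12\|U(y)\|^2\le\mathbb E\,d(2(y-\mu)+2g,M)^2 . \tag{3.6}$$

By (3.4)–(3.6), $\Delta+\frac12\|\mu\|^2\le\mathbb E\,d(2(z-\mu)+2g,M)^2$ with $g$ independent of $z$. The integrand is convex in $z-\mu$, so by (F3) the expectation does not decrease when $z-\mu$ is replaced by $g'$. Finally, $2g'+2g$ has the law of $\sqrt8\,g$. □

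Consequently, the Gaussian measure of $L$ behaves as if $L$ lived in a space of dimension $O(k)$, however large $m$ is.

**Lemma 3.3** *Let $L\ni0$ be a convex body, $k\ge1$ and $r>0$, and suppose that $\rho_k(L)\ge3r$. Then:*

*(i) $\gamma(L/t)\le(r/t)^{8k}\,\gamma(L/r)$ for $0<t\le r$.*

*(ii) With probability at least $1-2e^{-k}$, we have $\gamma(L/r-\lambda g)\ge e^{-24k}\gamma(L/r)$ for all $\lambda\in[0,1]$.*

*Proof* (i) We have $\gamma(L/t)=(2\pi t^2)^{-m/2}\int_Le^{-\|y\|^2/(2t^2)}dy$. Differentiate, and apply Lemma 3.2 to $M=L/t$:

$$t\frac{d}{dt}\log\gamma(L/t)=-m+\mathbb E\|z\|^2\ge-\Delta\ge-8N_L(\sqrt8\,t)\ge-8k .$$

The last step uses (2.1) and $\sqrt8\,t\le3r$. Integrating from $t$ to $r$ proves (i).

(ii) Put $M=L/r$ and

$$\psi(y)=-\log\gamma(M-y),\qquad D(y)=\big(\mathbb E\,d(y+\sqrt8\,g',M)^2\big)^{1/2}.$$

The function $D$ is 1-Lipschitz, and $\mathbb ED(g)^2=9N_L(3r)\le9k$. The function $\psi$ is smooth, and it is convex by (F2). If $z_y$ is a standard Gaussian vector conditioned on $M-y$, differentiation gives $\nabla\psi(y)=-\mathbb Ez_y$ and $\nabla^2\psi(y)=I-\operatorname{Cov}z_y$. In particular $\nabla\psi$ is Lipschitz. Lemma 3.2 for $M-y$ states that

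$$\operatorname{tr}\nabla^2\psi(y)+\tfrac12\|\nabla\psi(y)\|^2\le D(y)^2,$$

where both terms on the left are nonnegative. By convexity, integration by parts and (F1),

$$\mathbb E\psi(g)-\psi(0)\le\mathbb E\langle\nabla\psi(g),g\rangle=\mathbb E\operatorname{tr}\nabla^2\psi(g)\le9k,\qquad\operatorname{Var}\psi(g)\le18k .$$

Chebyshev's inequality shows that $\Omega=\{\psi\le\psi(0)+15k\}$ has $\gamma(\Omega)\ge1/2$. By (F1), with probability at least $1-2e^{-k}$ we have both $d(g,\Omega)\le\sqrt{2k}$ and $D(g)\le(3+\sqrt2)\sqrt k$. On this event,

$$\psi(g)\le\psi(P_\Omega g)+\|\nabla\psi(g)\|\,d(g,\Omega)\le\psi(0)+15k+2(3+\sqrt2)k\le\psi(0)+24k .$$

By convexity, the same bound holds for $\psi(\lambda g)$ with $0\le\lambda\le1$. □

### 3.3 Lower Bound

The following theorem takes the place of Fano's inequality. It is not specific to sparse signals.

**Theorem 3.2** *Let $k\ge1$ and $r>0$. Let $\mathcal V\subset\mathbb R^n$ be a finite set of at least $e^{60k}$ points, with norms at most $r$ and pairwise distances at least $r/2$. Let $\pi$ be the law of*

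$$x=\frac89\sum_{j=0}^\infty9^{-j}v_j, \tag{3.7}$$

*where $v_0,v_1,\dots$ are independent and uniform on $\mathcal V$. If $x\sim\pi$ is independent of $(A,\xi)$ in (1.4), then for every convex body $K$ and every estimator $\tilde x$,*

$$\mathbb P(\|\tilde x-x\|>r/10)\ge\mathbb P(\rho_k(L)\ge3r)-5e^{-k}.$$

*Proof* We call the $v_j$ the digits of $x$. Clearly $\|x\|\le r$. If the digits of $x$ and $x'$ first differ at position $j$, then

$$\|x-x'\|\ge\frac89\,9^{-j}\Big(\frac r2-\frac{2r}8\Big)=2r\,9^{-j-1}=:t_j . \tag{3.8}$$

For $v\in\mathcal V$, define

$$Z_v(A,b)=\pi\{x'\mid b-Ax'\in K,\ \text{the first digit of }x'\text{ is }v\},\qquad Z=\sum_vZ_v .$$

Given $A$, the vector $b$ has density $Z/\operatorname{vol}K$. Given $(A,b)$, the digit $v_0$ equals $v$ with probability $Z_v/Z$. Let $\mathcal E=\{\rho_k(L)\ge3r\}$, an event determined by $\xi$. We show that $Z_{v_0}/Z$ is usually small on $\mathcal E$.

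First we bound $Z$ from below. The function $W(b)=\gamma((K-b)/r)$ has integral $\operatorname{vol}K$, so

$$\mathbb P(Z<e^{-k}W)=\frac1{\operatorname{vol}K}\,\mathbb E_A\int Z\,\mathbf 1\{Z<e^{-k}W\}\,db\le e^{-k}.$$

At the observed $b$ we have $W=\gamma(L/r-Ax/r)$. Given $(x,\xi)$, the vector $Ax/r$ has the law of $\lambda g$ with $\lambda=\|x\|/r\le1$. By Lemma 3.3(ii),

$$Z\ge e^{-25k}\gamma(L/r) \tag{3.9}$$

holds on $\mathcal E$ outside an event of probability at most $3e^{-k}$.

Next we bound $Z_{v_0}$ from above. Fix $(x,\xi)$ such that $\mathcal E$ holds. For $x'\ne x$, the condition $b-Ax'\in K$ means $A(x-x')\in L$, which has probability $\gamma(L/\|x-x'\|)$. This is a nonincreasing function of $\|x-x'\|$. The points whose digits first differ from those of $x$ at position $j$ have $\pi$-measure at most $e^{-60kj}$, and $\pi\{x\}=0$. By (3.8), Lemma 3.3(i) and the inequality $(9^{j+1}/2)^8\le e^{30j}$ for $j\ge1$,

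$$\mathbb E[Z_{v_0}\mid x,\xi]\le\sum_{j\ge1}e^{-60kj}\gamma(L/t_j)\le\gamma(L/r)\sum_{j\ge1}e^{-30kj}\le2e^{-30k}\gamma(L/r).$$

By Markov's inequality, $Z_{v_0}\le2e^{-29k}\gamma(L/r)$ on $\mathcal E$ outside an event of probability at most $e^{-k}$. Combining this with (3.9) and $2e^{-4k}\le e^{-k}$, we find

$$\mathbb P\big(\mathcal E,\ Z_{v_0}/Z>e^{-k}\big)\le4e^{-k}. \tag{3.10}$$

Finally, let $\tilde v$ be the first digit of a point of $\operatorname{supp}\pi$ nearest to $\tilde x$, with ties broken in a fixed order. If $\|\tilde x-x\|\le r/10$, that point is within $r/5<t_0$ of $x$, so $\tilde v=v_0$. Since $\tilde v$ is a function of $(A,b)$,

$$\mathbb P\big(\tilde v=v_0,\ Z_{v_0}/Z\le e^{-k}\big)=\mathbb E\big[(Z_{\tilde v}/Z)\,\mathbf 1\{Z_{\tilde v}/Z\le e^{-k}\}\big]\le e^{-k}.$$

With (3.10), this gives $\mathbb P(\mathcal E,\ \|\tilde x-x\|\le r/10)\le5e^{-k}$, and the theorem follows. □

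From now on we fix $0<q\le1$ and $R>0$, assume that

$$\mathcal C\supset\{x\in\mathbb R^n\mid x\ge0,\ \|x\|_q\le R\}, \tag{3.11}$$

and let $\mathcal X=\{x\in\mathcal C\mid\|x\|_q\le R\}$. For example, $\mathcal C$ may be $\mathbb R^n$, $\mathbb R^n_+$ or the box $[0,R]^n$. We also write

$$p_s=\mathbb P\big(\rho_{k_s}(L)>Rs^{-\alpha}\big).$$

**Lemma 3.4** *There are an absolute constant $B$ and a constant $a_q>0$ depending only on $q$ with the following property. If (3.11) holds and $1\le s\le n/B$, there is a distribution $\pi$ on $\mathcal X$, not depending on $K$, such that for $x\sim\pi$ every estimator satisfies*

$$\mathbb P\big(\|\tilde x-x\|>a_qRs^{-\alpha}\big)\ge p_s-5e^{-k_s}.$$

*Proof* Take $B=3\cdot96000^2$, $s'=24000s$ and $r=(1-9^{-q})^{1/q}R\,(s')^{-\alpha}$. Let $\mathcal V$ consist of the indicator vectors of the sets in (F6), multiplied by $r/\sqrt{s'}$. They have norm $r$ and pairwise distances greater than $r$. Since $n/s\ge B$, the logarithm of their number is at least

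$$12000\,s\log\frac{n}{96000s}\ge6000\,s\Lambda_s=60k_s .$$

Each $v\in\mathcal V$ has $\|v\|_q^q=(1-9^{-q})R^q$. As $\|\cdot\|_q^q$ is subadditive, the vector (3.7) is nonnegative and has $\|x\|_q\le R$, so it lies in $\mathcal X$. Also $3r\le Rs^{-\alpha}$. Theorem 3.2 gives the claim with $a_q=(1-9^{-q})^{1/q}\,24000^{-\alpha}/10$. □

### 3.4 Minimax Optimality

For an estimator $\tilde x$, let

$$\mathcal R(\tilde x)=\sup_{x\in\mathcal X}\big(\mathbb E\|\tilde x-x\|^2\big)^{1/2}.$$

Every $x\in\mathcal X$ has $\|x\|_1\le R$. Its entries beyond the $s$ largest are at most $Rs^{-1/q}$ in magnitude, so

$$e_s(x)/\sqrt s\le(Rs^{-1/q})^{1-q}R^q/\sqrt s=Rs^{-\alpha}. \tag{3.12}$$

We can now prove the main result.

**Theorem 3.3** *For each $0<q\le1$ there are constants $c_q,C_q>0$, depending only on $q$, such that the following holds in the model (1.4) for every convex body $K$, every $R>0$ and every closed convex set $\mathcal C$ satisfying (3.11). Let $r_*$ be given by (1.5).*

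*(i) If $\hat x$ solves (1.2), or solves (1.3) with $0<\sigma\le\bar\rho_{k_1}(K)$, then $\mathcal R(\hat x)\le C_qr_*$.*

*(ii) If $m\le n/2$, or if $r_*\ge C_qRn^{-\alpha}$, then $\mathcal R(\tilde x)\ge c_qr_*$ for every estimator $\tilde x$.*

*Proof* (i) Theorem 3.1 gives $\mathcal R(\hat x)\le2R$. Now take any $s$ with $k_s<m$, since the other values of $s$ contribute $\infty$ to (1.5). By Theorem 3.1, Lemma 2.1 and (3.12),

$$\mathcal R(\hat x)\le\sqrt2\,\bar\rho_{k_s}(K)+Rs^{-\alpha}+8\sigma+2Re^{-s/2},$$

with $\sigma=0$ in the case of (1.2). Here $\sigma\le\bar\rho_{k_1}(K)\le\bar\rho_{k_s}(K)$, and $s^\alpha e^{-s/2}$ is bounded by a constant depending on $q$. Minimizing over $s$ proves (i).

(ii) Suppose first that some $1\le s\le n/B$ satisfies $\bar\rho_{k_s}(K)>2Rs^{-\alpha}$, and take the smallest one. If $s=1$, then $r_*\le R$. Otherwise $r_*\le3R(s-1)^{-\alpha}$. In both cases $r_*\le3\cdot2^\alpha Rs^{-\alpha}$. Lemma 2.1 gives $p_s\ge1/8$. By Lemma 3.4, the error of $\tilde x$ exceeds $a_qRs^{-\alpha}$ with probability at least $1/9$ when $x\sim\pi$. Therefore

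$$\mathcal R(\tilde x)\ge a_qRs^{-\alpha}/3\ge a_q\,r_*/(9\cdot2^\alpha).$$

Suppose next that there is no such $s$. Using $s=\lfloor n/B\rfloor$ in (1.5) if $n\ge B$, and $r_*\le R$ if $n<B$, we get

$$r_*\le3(2B)^\alpha Rn^{-\alpha}. \tag{3.13}$$

Choose $C_q>3(2B)^\alpha$. Then only the hypothesis $m\le n/2$ remains to be considered.

Let $x$ be uniform on $[0,\eta]^n\subset\mathcal X$, where $\eta=Rn^{-1/q}$. Condition on $\xi$ and on $A$, which has rank $m$ almost surely. Write $x=(x',x'')$ in orthonormal coordinates for the row space and the kernel of $A$. Then $\tilde x$ is a function of $x'$, and $x'$ has covariance $(\eta^2/12)I$. The chain rule for differential entropy and the maximum entropy property of Gaussian laws give

$$n\log\eta\le\frac m2\log\frac{2\pi e\,\eta^2}{12}+\frac{n-m}2\log\frac{2\pi e\,\mathbb E\|\tilde x-x\|^2}{n-m}.$$

For $m\le n/2$ it follows that

$$\mathbb E\|\tilde x-x\|^2\ge\frac{(n-m)\eta^2}{2\pi e}\Big(\frac{12}{2\pi e}\Big)^{m/(n-m)}\ge\frac{n\eta^2}{50}=\frac{R^2n^{-2\alpha}}{50}.$$

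Averaging over $(A,\xi)$ and using (3.13) completes the proof. □

*Remark 3.1* Theorem 3.3 answers the parameter question of [16] for this model. The range $0<\sigma\le\bar\rho_{k_1}(K)$ depends only on $n$ and the shape of $\mathcal Q$. Under the hypotheses of (ii), every value in it is optimal for all $q$ and $R$ at once. No rule, even one that knows $q$ and $R$, improves the worst-case error by more than the factor $C_q/c_q$.

*Remark 3.2* The restriction to $q>0$ reflects a real limitation of ℓ₁ minimization. With $m=2s$ noiseless Gaussian measurements, every $s$-sparse signal is determined by the data, whereas exact recovery by ℓ₁ minimization needs $m$ of order $s\log(en/s)$ [2].

The distribution in Lemma 3.4 does not depend on $K$. This lets us compare error probabilities directly and pass to nonuniform noise.

**Theorem 3.4** *Let $b=Ax+\xi$, where $A$ is an $m\times n$ standard Gaussian matrix of any size and $\xi$ is independent of $A$. Assume (3.11) and one of the following:*

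*(a) $\xi$ is uniform on a convex body $K$, and $\hat x$ solves (1.2) with $\mathcal Q=b-K$;*

*(b) $q=1$, $\xi$ has an upper semicontinuous density $f:\mathbb R^m\to[0,\infty)$ whose sets $\{f\ge t\}$ are convex, and $\hat x$ maximizes $f(b-Az)$ over $z\in\mathcal X$.*

*Then there is a constant $C_q'$, depending only on $q$, such that for every $\varepsilon\ge Rn^{-\alpha}$,*

$$\sup_{x\in\mathcal X}\mathbb P\big(\|\hat x-x\|>C_q'\varepsilon\big)\le\inf_{\tilde x}\sup_{x\in\mathcal X}\mathbb P\big(\|\tilde x-x\|>\varepsilon\big)+\frac1n .$$

*Proof* In case (a), Theorem 3.1 and (3.12) give, for every $s$ and every $x\in\mathcal X$,

$$\mathbb P\big(\|\hat x-x\|>Rs^{-\alpha}\big)\le p_s+e^{-s\Lambda_s}. \tag{3.14}$$

In case (b), draw $\tau$ uniformly from $(0,f(\xi))$ and put $K=\{f\ge\tau\}$. The pair $(\xi,\tau)$ is uniform under the graph of $f$. Hence, almost surely, $K$ is a closed convex set of finite positive volume and so a convex body. Given $\tau$, the vector $\xi$ is uniform on $K$. Define $L$ and $p_s$ with this random $K$. Lemma 3.4 remains valid, since we may apply it given $\tau$ and average.

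The estimate (3.14) also remains valid. Indeed, $f(b-A\hat x)\ge f(\xi)\ge\tau$, so $h=x-\hat x$ satisfies $Ah\in L$ and $\|h\|_1\le2R$. Both properties persist when $h$ is shrunk towards $0$. On the event $\rho_{k_s}(L)\le R/\sqrt s$, Lemma 3.1 therefore shows that, for each $r>R/\sqrt s$, the inequality $\|h\|\ge r$ has conditional probability at most $e^{-s\Lambda_s}$. Letting $r$ decrease to $R/\sqrt s$ gives (3.14).

The rest of the argument is common to both cases. Let $s$ be the largest integer in $[1,n/B]$ with $a_qRs^{-\alpha}\ge\varepsilon$. If there is none, then $n<B$ or $a_qR<\varepsilon$. In that case $\|\hat x-x\|\le2R\le C_q'\varepsilon$ for a suitable $C_q'$, and there is nothing to prove.

Otherwise, maximality gives $a_qR(2s)^{-\alpha}<\varepsilon$ or $2s>n/B$. In either case $Rs^{-\alpha}\le C_q'\varepsilon$ for a suitable $C_q'$. By (3.14) and Lemma 3.4, the asserted inequality holds with the additive term $e^{-s\Lambda_s}+5e^{-100s\Lambda_s}$. This is at most $1/n$, because $s\Lambda_s\ge\log(en)$. □

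*Remark 3.3* Case (b) covers every log-concave density on $\mathbb R^m$, taken in its upper semicontinuous version, with arbitrary dependence between the coordinates. It also covers heavy-tailed laws such as the multivariate Student distributions. The constant is the same for all of them.

## 4 Examples

We evaluate (1.5) in two cases, assuming $m\le n/2$ and (3.11). The symbol $\asymp$ hides constants that depend only on $q$.

*Vanishing noise.* Replace $K$ by $\eta K$ and let $\eta\downarrow0$. Then $\bar\rho_k(\eta K)=\eta\bar\rho_k(K)$ tends to $0$ for $k<m$ and is infinite for $k\ge m$. The best choice in (1.5) is the largest $s$ with $k_s<m$, if there is one. Hence

$$\lim_{\eta\downarrow0}r_*\asymp R\,\min\Big\{1,\ \frac{\log(en/m)}m\Big\}^{1/q-1/2}.$$

This is the order of the Gelfand width in [12, 13, 18]. In those works the worst signal may depend on the matrix. Theorem 3.3 shows that, for Gaussian matrices, no estimator does better even when the signal is fixed before the matrix is drawn.

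*Boxes.* Let $K=\prod_{i=1}^m[-\delta_i,\delta_i]$, so that the measurements may have very different precisions. Put $S(r)=\sum_i\min\{1,r/\delta_i\}$. Then $N_L(r)$ is a sum of independent variables $Y_i\in[0,1]$ with

$$\mathbb EY_i=\frac r{\delta_i}\int_0^{2\delta_i/r}\mathbb E(g_1-v)_+^2\,dv .$$

For $r\le\delta_i$ the integral lies between $1/4$ and $1$, and $\mathbb EY_i$ is nondecreasing in $r$. Hence $S(r)/4\le\mathbb EN_L(r)\le S(r)$, and $\operatorname{Var}N_L(r)\le\mathbb EN_L(r)$.

Let $k\ge100$. If $S(r)\le k/2$, Markov's inequality and (2.1) give $\bar\rho_k(K)\ge r/2$. If $S(r)\ge8k$, Chebyshev's inequality gives $\mathbb P(\rho_k(L)\ge r)\le2/k<1/8$, so $\bar\rho_k(K)\le2r$ by Lemma 2.1.

For the cube, where $\delta_i=\delta$, we obtain $\bar\rho_k(K)\asymp\delta k/m$ for $100\le k\le m/8$. Take $q=1$. The two terms in (1.5) balance at $s_0=(Rm/(\delta\log n))^{2/3}$. If $1\le s_0\le\min\{\sqrt n,\ cm/\log n\}$ for a small absolute constant $c$, then

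$$\inf_{\tilde x}\mathcal R(\tilde x)\asymp\mathcal R(\hat x)\asymp\Big(\frac{R^2\delta\log n}m\Big)^{1/3},$$

where $\hat x$ solves (1.2). The exponent $1/3$ is the one in the upper bounds of [9, 17]. In the present model it comes with a matching lower bound, including the logarithm. For comparison, white Gaussian noise of level $\delta$ gives the slower rate $(R^2\delta^2\log n/m)^{1/4}$ in the range treated in [22].

## 5 Conclusions

For Gaussian measurements with $m\le n/2$ and noise uniform on an arbitrary convex body, we have determined the minimax error over $\ell_q$ balls, $0<q\le1$, under condition (3.11) and up to a factor depending only on $q$. The ℓ₁-norm regularized SFP attains it with a parameter that needs no information about the signal. The same analysis gives the optimality of maximum likelihood over ℓ₁ balls, at accuracies of at least $R/\sqrt n$, for upper semicontinuous noise densities with convex superlevel sets.

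Our constants are large, and we have not tried to optimize them. The proofs rely on the Gaussian law of $A$, so they do not cover the deterministic blur operators used in [16]. They also do not establish optimality at accuracies below the order $Rn^{1/2-1/q}$ when $m>n/2$. Theorem 3.2 applies to any packing, which makes it a natural starting point for other regularizers, such as the nuclear norm.
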